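\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{problem}[thm]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{Heterogeneous Projected Multi-Reference Alignment:\\ Three Moments Determine $p/12-O(1)$ Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In projected multi-reference alignment (MRA), a signal of odd length $p$ is shifted at random, folded by a reflection-symmetric projection, and corrupted by noise. Balanov, Katz, Bendory and Edidin proved that three moments of the observations determine one generic signal up to shifts and reflection. We prove that the same moments determine a generic mixture of $K$ signals, together with its weights, whenever $K\le (p-1)/12-38$. This is optimal up to an additive constant: for $p\ge17$ and $K>(p-1)/12+1$, a generic mixture shares its moments with infinitely many others. The proof computes the Jacobian rank of the mixed cosine bispectrum by degenerating one signal at a time, and then passes from local to global uniqueness. Consequently, $n\gg\sigma^6$ observations with noise variance $\sigma^2$ suffice for such mixtures, as they do for one signal.
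\end{abstract}

\section{Introduction}

Multi-reference alignment (MRA) asks for a signal given noisy copies of it, each moved by an unknown group element~\cite{BBK,PWB}. It is a standard simplified model of cryogenic electron microscopy. Its classical cyclic version omits two features of that application. Images are projections, which hides the handedness of a molecule. Samples are also heterogeneous, so an image may come from any of several structures. This paper determines, up to an additive constant, how many structures three moments can resolve in a model with both features.

\paragraph{The heterogeneous projected model.}
Let $p=2q+1$, and let $\theta_1,\dots,\theta_K$ be real signals on $\mathbb Z/p$. We observe
\begin{equation}\label{eq:model}
y_i=\Pi(R_{\ell_i}\theta_{s_i})+\xi_i\in\R^q,\qquad i=1,\dots,n.
\end{equation}
Here $(R_\ell\theta)[j]=\theta[j-\ell]$ and $(\Pi\theta)[j]=\theta[j]+\theta[-j]$ for $1\le j\le q$. The shift $\ell_i$ is uniform, the hidden label $s_i$ equals $s$ with unknown probability $w_s$, and $\xi_i\sim\mathcal N(0,\sigma^2I_q)$. All these variables are independent. The case $K=1$ is the projected MRA model of Bandeira et al.~\cite{BBK}. Each signal can be recovered at best up to the dihedral group $D_{2p}$ of shifts and reflections.

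\paragraph{Moment-based recovery.}
At high noise, the sample complexity is governed by the number of moments needed to identify the unknowns~\cite{BBK}. Balanov, Katz, Bendory and Edidin~\cite[Theorem~3.1]{BKBE} proved that, for odd $p\ge7$, three moments determine the dihedral orbit of every signal outside an explicit null set. This is the theorem that we extend. Edidin and Katz~\cite{EK} had proved generic recovery for dihedral MRA without projection. Weicht and Wein~\cite{WW} gave a polynomial-time algorithm for a projected model whose length is a power of two, conditional on a rank conjecture. These results all concern a single signal.

\paragraph{Connection with heterogeneous cyclic MRA.}
Without projection, Perry et al.~\cite{PWB} recover mixtures from the fifth moment. Boumal et al.~\cite{BBLS} observed, by counting equations, that three moments can resolve at most about $p/6$ signals. The sharpness of such counts was conjectured, and tested by computer for bounded lengths, in~\cite{BBK,BJL}. Moitra and Wein~\cite{MW} obtained list recovery for random signals in a continuous model. Positive results for cyclic MRA do not transfer to~\eqref{eq:model}, because the projection keeps only the real part of the bispectrum. About half of the equations are lost, and monomials are replaced by binomials. We know of no earlier identifiability theorem for~\eqref{eq:model} with $K\ge2$.

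\paragraph{Main results.}
The precise form of the following statement is Theorem~\ref{thm:main}.

\begin{thm}[Informal theorem]
The first three moments of~\eqref{eq:model} determine $K$ generic dihedral orbits and their weights if $K\le(p-1)/12-38$. For $p\ge17$, they fail to do so if $K>(p-1)/12+1$.
\end{thm}

Thus the number of recoverable orbits rises from one to $p/12-O(1)$, with no additional moments. The bound gives $K\ge2$ once $p\ge481$; it adds nothing to~\cite{BKBE} for shorter signals.

Most of the proof is a rank computation. We sort the bispectral entries by their highest frequency, and alternately remove one signal and a few frequencies. This scheme follows the Horace method of Alexander and Hirschowitz~\cite{AH}. Signals are removed by a torus degeneration, as in Draisma's tropical approach to secant varieties~\cite{Dra}, and the removal of a frequency is the analogue of a Henneberg step in rigidity theory. The new ingredient is a balancing lemma. It prescribes, up to a bounded error, how many equations a degenerating signal consumes at each frequency, so that only $O(p)$ of the roughly $p^2/12$ equations go unused. General criteria for passing from rank to uniqueness are available~\cite{MM}, but the structure of our moments permits a direct argument.

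\begin{corollary}[High-noise sample complexity]\label{cor:sample}
Let $K\le(p-1)/12-38$, let $\Theta^\star$ be a generic $K$-mixture, and let $\mathcal C$ be a compact set of $K$-mixtures containing it. For known $\sigma\ge1$, the least-squares fit $\widehat\Theta\in\mathcal C$ to the first three debiased empirical moments satisfies
\[
\mathbb E\,\operatorname{dist}(\widehat\Theta,\Theta^\star)^2\le C\sigma^6/n .
\]
The distance is Euclidean, minimized over relabelings and dihedral motions of the components, and $C$ depends only on $\Theta^\star$ and $\mathcal C$.
\end{corollary}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} expresses the moments in Fourier coordinates. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:finite} proves the corollary. Section~\ref{sec:disc} discusses the continuous model and open questions.

\section{Preliminaries}\label{sec:prelim}

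\subsection{The heterogeneous projected MRA model}

A \emph{$K$-mixture} is a list $\Theta=(w_s,\theta_s)_{s=1}^K$ with $\theta_s\in\R^p$, $w_s>0$ and $\sum_sw_s=1$. Its population moments are
\[
T^{(d)}(\Theta)=\sum_{s=1}^K\frac{w_s}{p}\sum_{\ell\in\mathbb Z/p}(\Pi R_\ell\theta_s)^{\otimes d}.
\]
Two mixtures are \emph{equivalent} if they agree after relabeling the components and applying an element of $D_{2p}$ to each signal. A property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space.

\begin{problem}[Heterogeneous projected MRA]
Given $T^{(1)}(\Theta)$, $T^{(2)}(\Theta)$ and $T^{(3)}(\Theta)$, determine $\Theta$ up to equivalence.
\end{problem}

\subsection{Frequency triples}

A \emph{triple} is a multiset $e=\{a,b,c\}$ with entries in $\{1,\dots,q\}$ that is either \emph{non-wrapping}, with $a=b+c$, or \emph{wrapping}, with $a+b+c=p$. Its two \emph{lifts} are $\pm(-a,b,c)$ in the first case and $\pm(a,b,c)$ in the second. If $(i,j,l)$ is a lift of $e$, put
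\[
B_e(z)=z_iz_jz_l+z_{-i}z_{-j}z_{-l}.
\]
For $z\in\C^q$ we set $z_{-a}=\overline{z_a}$ and write $B(z)=(B_e(z))_e$ and $P(z)=(|z_a|^2)_{a=1}^q$.

The \emph{level} of a triple is its largest entry. Let $L_a$ consist of the triples of level $a$ in which $a$ occurs only once, and let $\cE_m=L_1\cup\dots\cup L_m$. Let $\cO_m$ be the set of non-wrapping triples in $\cE_m$, and let $g(m)=|\cE_m\setminus\cO_m|$. Throughout, $m\le q$.

\begin{lem}[Counting triples]\label{lem:count}
Level $a$ has $\lfloor a/2\rfloor$ non-wrapping triples, so $|\cO_m|=\lfloor m^2/4\rfloor$. If $3m\le2q$, then $g(m)=0$. If $3m>2q$, then
\[
|L_m|=2m-q-1,\qquad |\cE_m|=m^2-mq+\lfloor q^2/3\rfloor\le \frac{m^2}3,\qquad
\Bigl|g(m)-\frac{(3m-2q)^2}{12}\Bigr|\le\frac13 .
\]
The total number of triples is at most $(q^2+q+2)/3$.
\end{lem}

\begin{proof}
Index the triples of $L_a$ by their smallest entry. It ranges over $[1,a/2]$ for non-wrapping triples and over $[p-2a+1,(p-a)/2]$ for wrapping ones. This gives the sizes of the levels. It follows that $|\cE_m|-m^2+mq$ is a constant integer for $m\ge m_0:=\lfloor2q/3\rfloor$. Now use
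\[
m^2-mq+\frac{q^2}3=\frac{m^2}4+\frac{(3m-2q)^2}{12}=\frac{m^2}{3}-\frac{(2m-q)(q-m)}3 .
\]
At $m=m_0$, where $\cE_m=\cO_m$, this shows that the constant lies in $(q^2/3-1,q^2/3]$. The same identity gives the two inequalities. The triples outside $\cE_q$ are $\{a,a,p-2a\}$ with $p/3\le a\le q$, and there are at most $(q+2)/3$ of them.
\end{proof}

\subsection{Population moments}

With the unitary Fourier transform, we absorb the weights into the signals by setting
\[
\alpha_s=w_s^{1/3},\qquad \nu_s=-2\alpha_s\hat\theta_s[0],\qquad z^s=\alpha_s(\hat\theta_s[1],\dots,\hat\theta_s[q]),\qquad Z=(z^1,\dots,z^K).
\]

\begin{lem}[Fourier form of the moments]\label{lem:moments}
For $q\ge4$, the total weight and the first three moments are linearly equivalent to
\begin{equation}\label{eq:data}
\sum_s\alpha_s^{3-i}\nu_s^i\ \ (0\le i\le3),\qquad \sum_s\alpha_sP(z^s),\qquad \sum_s\nu_sP(z^s),\qquad \Phi(Z):=\sum_sB(z^s).
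\end{equation}
\end{lem}

\begin{proof}
By linearity in the weights, it suffices to treat one signal of weight one. By~\cite[Section~2.2]{BKBE},
\[
\sqrt p\,\Pi R_\ell\theta=2\hat\theta[0]\mathbf 1+AC_\ell,\qquad C_\ell[a]=2\Re\bigl(z_ae^{-2\pi ia\ell/p}\bigr),
\]
where $A=(2\cos(2\pi ja/p))_{j,a=1}^q$ is invertible. Since $A\mathbf1=-\mathbf1$, we may replace the observation by $C_\ell+\nu\mathbf1$. Averaging over $\ell$ as in~\cite[Propositions~3.2 and~3.3]{BKBE}, its first three moments have entries
\[
\nu,\qquad \nu^2+2P_a\delta_{ab},\qquad \nu^3+2\nu(P_a\delta_{ab}+P_a\delta_{ac}+P_b\delta_{bc})+B_{\{a,b,c\}},
\]
where the last term is zero unless $\{a,b,c\}$ is a triple. These are linear in~\eqref{eq:data}. Conversely, the first two moments give $\nu$, $\nu^2$ and $P$. The entry $(1,2,4)$ gives $\nu^3$. An entry $(a,a,c)$ with $c\ne a$ and $c\not\equiv\pm2a\pmod p$ then gives $\nu P_a$, and $B$ follows.
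\end{proof}

\section{Main results}\label{sec:main}

\begin{thm}[Mixture recovery from the first three moments]\label{thm:main}
Let $p=2q+1$.
\begin{enumerate}
\item If $1\le K\le q/6-38$, then a generic $K$-mixture $\Theta$ has the following property. Every mixture $\Theta'$ with at most $K$ components and $T^{(d)}(\Theta')=T^{(d)}(\Theta)$ for $d=1,2,3$ is equivalent to $\Theta$.
\item If $q\ge8$ and $K>q/6+1$, then a generic $K$-mixture shares its first three moments with infinitely many inequivalent $K$-mixtures.
\end{enumerate}
\end{thm}

The competitor $\Theta'$ is not assumed to be generic. The proof has three stages. We first give rules that bound the Jacobian rank of $\Phi$ from below. We then analyze one signal on a few consecutive levels, which lets us apply those rules with little loss. Finally, in Section~\ref{sec:proof}, we deduce uniqueness from the rank.

\subsection{From moments to a rank problem}

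Until Section~\ref{sec:proof}, we treat $z_{\pm1},\dots,z_{\pm q}$ as independent complex variables. Let $J(z)=(\partial B_e/\partial z_i)$, with rows indexed by $i$ and columns by $e$. For a set $F$ of triples, let $r_k(F)$ be the generic rank of the columns $F$ in the matrix obtained by stacking $J(z^1),\dots,J(z^k)$. We set $r_0=0$. The points with $z_{-a}=\overline{z_a}$ are Zariski dense, so $r_k(F)$ is also the generic rank of the corresponding real Jacobian.

The function $r_1$ is the rank function of a matroid on the triples. For $v\in\R^q$, give $e=\{a,b,c\}$ the weight $v(e)=v_a+v_b+v_c$. Suppose that these weights are distinct on $F$. Scan $F$ in order of decreasing weight, keeping each triple that increases $r_1$. We call any basis obtained in this way a \emph{greedy basis} of $F$.

\begin{lem}[Reduction rules]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[\rm(R1)] If $\cB$ is a greedy basis of $F$ and $k\ge1$, then $r_k(F)\ge|\cB|+r_{k-1}(F\setminus\cB)$.
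\item[\rm(R2)] If $F\subseteq\cE_m$ and $|F\cap L_m|\ge2k$, then $r_k(F)\ge2k+r_k(F\setminus L_m)$.
\item[\rm(R3)] We have $r_k(\cO_m)\le k(2m-1)$. If $g(m)\ge k$, then $r_k(\cE_m)\ge r_k(\cO_m)+k$.
\end{enumerate}
\end{lem}

\begin{proof}
(R1) Fix generic $z^1,\dots,z^k$, and put $J(z^1)|_F$ in echelon form with the columns in order of decreasing weight. The pivots are $\cB$. The row with pivot $e$ is the coordinate vector of $e$ plus a combination of coordinate vectors of lighter triples.

Now multiply both $z^1_a$ and $z^1_{-a}$ by $t^{v_a}$, for every $a$. Up to row scalings, this multiplies column $e$ of $J(z^1)$ by $t^{v(e)}$. As $t\to\infty$, its row space therefore tends to the coordinate subspace on $\cB$. This subspace and the rows of the other signals span a space of dimension $|\cB|+r_{k-1}(F\setminus\cB)$. Lower semicontinuity of rank proves (R1). The argument applies equally if we keep only a fixed subset of the rows of $J$.

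(R2) The rows $\pm m$ vanish on $F\setminus L_m$. It suffices to show that these $2k$ rows are independent on $F\cap L_m$. If $e\in L_m$ has the lift $(-m,i,j)$, its entries in the two rows of one signal are $z_iz_j$ and $z_{-i}z_{-j}$. Since $i$ and $j$ have the same sign, the ratio of these monomials determines $e$. So the two rows have rank two on any two columns of $L_m$. Apply (R1) for these rows $k$ times, removing two columns each time.

(R3) The row combination $\sum_i i\,z_i\,\partial B_e/\partial z_i$ vanishes for non-wrapping $e$, which gives the upper bound. For wrapping $e$ it equals $p(z_az_bz_c-z_{-a}z_{-b}z_{-c})$. These $g(m)$ polynomials are linearly independent, so their values at $k$ generic points form a matrix of rank $k$. We thus have $k$ independent vectors in the row space that vanish on $\cO_m$.
\end{proof}

\subsection{Bands of consecutive levels}

Let $W$ be a band of consecutive levels, and call the frequencies below $W$ \emph{low}. Given signs $\epsilon_a\in\{\pm1\}$ for $a\in W$, let
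\[
S=\{\pm b:b\text{ low}\}\cup\{\epsilon_aa:a\in W\}.
\]
The associated \emph{test point} has $z_i=1$ for $i\in S$ and $z_i=0$ otherwise. The rank at a test point is a lower bound for $r_1$.

\begin{lem}[Rank of a band]\label{lem:band}
Let $m\ge12$. The following ranks refer to $r_1$.
\begin{enumerate}
\item[\rm(i)] The six highest levels of $\cO_m$ have rank $2m-1$.
\item[\rm(ii)] If $3m\ge p+8$, the four highest levels of $\cE_m$ have rank $2m$.
\item[\rm(iii)] If also $5m\ge2p+8$, the three highest levels of $\cE_m$ have rank $2m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $W$ be the band in question. Put $h=m-2$ in (i) and $h=m$ otherwise. Among the levels in $W$, give $h-1,h,h+1$ the sign $-$, and give $h-3,h-2,h+2$ the sign $+$. Let $(u_i)_{0<|i|\le m}$ satisfy $\sum_iu_i\,\partial B_e/\partial z_i=0$ at the test point, for all triples $e$ under consideration. A lift $(i,j,l)$ contributes $u_i+u_j+u_l$ to this equation if it lies in $S$. It contributes $u_i$ if $i$ is its only entry outside $S$, and zero otherwise.

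\emph{Coordinates outside $S$.} Write $\zeta_a=u_{-\epsilon_aa}$. If $a>a'$ in $W$ have the same sign, the triple $\{a,a',a-a'\}$ gives $\zeta_a+\zeta_{a'}=0$. In (ii) and (iii), the triple $\{a,a',p-a-a'\}$ gives the same equation for opposite signs; its last entry is low because $3m\ge p+8$. In every case, each level belongs to a triangle of such equations. Hence all $\zeta_a$ vanish. It follows that
\begin{equation}\label{eq:lift}
u_i+u_j+u_l=0\qquad\text{for each lift $(i,j,l)$, contained in $S$, of one of our triples.}
\end{equation}

\emph{Positive indices.} Compare~\eqref{eq:lift} for $(-h,b+1,c)$ and $(-(h-1),b,c)$, where $c=h-1-b$ and $1\le b\le h-3$. This shows that $u_{b+1}-u_b$ is constant. So, for some $\gamma$ and $\lambda$,
\[
u_b=\gamma+\lambda b\quad(1\le b\le h-2),\qquad u_{-a}=-2\gamma-\lambda a\quad(a=h-1,h).
\]

\emph{Negative indices.} For low $b$, put $x_b=u_{-b}+\lambda b$. We claim that $x_b=-\gamma/2$. The non-wrapping triples of level $h-2$ give
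\begin{equation}\label{eq:x}
x_b+x_c=-\gamma\qquad\text{for low $b,c$ with }b+c=h-2 .
\end{equation}
In (i) and (ii), the same holds for $b+c=h-3$. Hence $x_{b+1}=x_b$ for $1\le b\le h-5$, and the claim follows.

In (iii), put $b_0=p-2h+3$. Compare $(-h,-b,-c)$ and $(-(h-1),-(b+1),-c)$, where $c=p-h-b$ and $b_0\le b\le h-4$. This shows that $x$ is constant on $[b_0,h-3]$. The hypothesis says that $2b_0\le h-2$. So~\eqref{eq:x} with $b=b_0$ identifies the constant as $-\gamma/2$, and~\eqref{eq:x} with $b<b_0$ completes the claim.

\emph{The last two parameters.} In (ii) and (iii), there is a wrapping triple of level $h$ with two low entries. It gives $3\gamma+\lambda p=0$. The triple $\{h,h-1,p-2h+1\}$ gives $\frac92\gamma+\lambda p=0$. Hence $u=0$.

In (i), triples with two low entries give $u_{-(h+1)}=-2\gamma-\lambda(h+1)$ and $u_{h+2}=\gamma+\lambda(h+2)$. The lift $(h+2,-(h+1),-1)$ then gives $\gamma=0$. So the rank is at least $2m-1$, and equality holds by (R3).
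\end{proof}

\subsection{Balanced greedy bases}

Rule (R1) spends a greedy basis on one signal. To continue with (R2), enough triples must survive on each level. We therefore need to control how the basis is spread over the levels.

Let $\cH$ stand for $\cO$ or $\cE$, and put $\rho(m)=2m-1$ or $\rho(m)=2m$, respectively. We consider sets $F$ with $\cH_{m-1}\subseteq F\subseteq\cH_m$, and write $F_a=F\cap L_a$ and $H_a=\cH_a\cap L_a$. Always $r_k(F)\le k\rho(m)$.

\begin{lem}[Balancing]\label{lem:balance}
Let $m\ge20$, $|F_m|\ge2$, $f\le8$ and $W=\{m-f,\dots,m\}$. Assume one of the following:
\begin{enumerate}
\item[\rm(a)] $\cH=\cO$, $f\ge6$ and $j=4$;
\item[\rm(b)] $\cH=\cE$, $3m\ge p+11$, $f\ge4$ and $j=4$;
\item[\rm(c)] $\cH=\cE$, $3m\ge p+11$, $5m\ge2p+24$, $f\ge3$ and $j=3$.
\end{enumerate}
Let $(\kappa_a)_{a\in W}$ be nonnegative integers with
\begin{equation}\label{eq:quota}
\sum_{a\in W}\kappa_a=2m,\qquad \kappa_a+|H_a\setminus F_a|\le 2m/j .
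\end{equation}
Then $F$ has a greedy basis $\cB$ of size $\rho(m)$, with all its levels in $W$, such that
\[
|\cB\cap L_a|\le\kappa_a+7f+2\qquad(a\in W).
\]
\end{lem}

\begin{proof}
Let $\Gamma=\bigcup_{a\in W}F_a$. Lemma~\ref{lem:band} at $m-1$, followed by (R2), gives $r_1(\Gamma)=\rho(m)$. So $\Gamma$ spans $F$. Put $\mu=m-f-1$, the largest low frequency, and $\eta=4f+2$. Call a triple with level in $W$ \emph{plain} if two of its entries are low. Let $G_a$ be the set of plain triples in $F_a$, and let $X$ be the set of non-plain triples in $\Gamma$. A member of $X$ of a given level is determined by its second largest entry and by whether it wraps. Hence $|X\cap L_a|\le2f$.

\emph{Step 1: the rank of a few levels.} We claim that, for $U\subseteq W$ with $|U|\le j$,
\begin{equation}\label{eq:few}
\text{the plain triples of }\textstyle\bigcup_{a\in U}H_a\text{ have rank at least }2m|U|/j-\eta .
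\end{equation}
For $d>\mu$, let $M_d$ be the set of pairs $\{b,c\}$ of low frequencies with $b+c=d$, allowing $b=c$. Write $\chi(\{b,c\})=\mathbf e_b+\mathbf e_c\in\R^\mu$. For $d\ne d'$, these vectors are linearly independent over $M_d\cup M_{d'}$. Indeed, a frequency occurring in a linear dependence must occur in one pair from each family. The set of such frequencies is then invariant under $b\mapsto d-b$ and $b\mapsto d'-b$, hence under a nonzero translation. It must be empty.

The non-wrapping and wrapping plain triples of level $a$ correspond to $M_a$ and $M_{p-a}$. Since $|M_d|\ge\mu+1-\lceil d/2\rceil$,
\begin{equation}\label{eq:plain}
|M_a|\ge\frac{m-1}2-f,\qquad |M_a|+|M_{p-a}|\ge2m-q-2f-1 .
\end{equation}
Keep only the low rows of $J$ at a test point. On a level of sign $-$, a non-wrapping plain column is its vector $\chi$ placed in the positive rows, and a wrapping plain column is its vector $\chi$ placed in the negative rows. For sign $+$, the two sides are exchanged.

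If $j=4$, give each sign to at most two levels of $U$. Their non-wrapping plain triples are then independent, and~\eqref{eq:plain} gives~\eqref{eq:few}.

If $j=3$ and $|U|\le2$, give the levels of $U$ the sign $-$. All their plain triples are independent, and~\eqref{eq:few} follows because $q\le5m/4$. If $U$ has a third level $a$, give it the sign $+$, and add its non-wrapping triples with smallest entry
\[
b\in[a-\mu,\ p-m-\mu-1].
\]
The upper endpoint is at most $a/2$, because $5m\ge2p+3f$. So this adds $p-m-a\ge p-2m$ distinct plain triples. Each is the only chosen column meeting its row $-b$, since all entries of wrapping plain triples are at least $p-m-\mu$. Independence is thus preserved. The total is at least $2(2m-q-2f-1)+p-2m=2m-4f-1$, which proves~\eqref{eq:few}.

\emph{Step 2: a balanced basis.} Put $G_U=\bigcup_{a\in U}G_a$. For every $U\subseteq W$,
\[
r_1(G_U)\ge\sum_{a\in U}\kappa_a-\eta .
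\]
For $|U|\le j$, this follows from~\eqref{eq:few} and~\eqref{eq:quota}, as each missing triple lowers the rank by at most one. A larger $U$ contains $j$ levels other than $m$, which already have rank at least $2m-\eta$.

By Edmonds' matroid intersection theorem~\cite{Edm}, the largest independent set $I\subseteq G_W$ with $|I\cap G_a|\le\kappa_a$ for all $a$ has size
\[
\min_{U\subseteq W}\Bigl(r_1(G_U)+\sum_{a\in W\setminus U}\kappa_a\Bigr)\ge2m-\eta .
\]
Extend $I$ to a basis of $\Gamma$ by adding at most $\eta$ triples. Let $\mathcal M$ be the matroid on $G_W$ obtained from $\Gamma$ by contracting $X$. The plain part of the extended basis spans $\mathcal M$. So $\mathcal M$ has a basis with at most $\kappa_a+\eta$ elements in each $G_a$.

\emph{Step 3: choosing the weights.} Take $v_1,\dots,v_\mu$ linearly independent over $\mathbb Q$. For a plain triple $e$ with low pair $\{b,c\}$, put $\omega(e)=v_b+v_c$ and $\chi(e)=\mathbf e_b+\mathbf e_c$. Maximize the expected $\omega$-weight over probability distributions on the bases $D$ of $\mathcal M$, subject to $\mathbb E|D\cap G_a|\le\kappa_a+\eta$ for all $a$. This linear program is feasible by Step~2. By duality, there are numbers $\pi_a$ such that an optimal distribution is supported on maximum-weight bases for the weights $\omega(e)+\pi_a$, $e\in G_a$. In particular, for each $a$, some maximum-weight basis has at most $\kappa_a+\eta$ elements in $G_a$.

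We bound the number of ties among these weights. There are none within a level. For two levels $a\ne a'$, we claim that at most one pair $(e,e')\in G_a\times G_{a'}$ is tied. By rational independence, all tied pairs have the same difference $\Delta=\chi(e)-\chi(e')$. It is nonzero, because a low pair determines its level. If the positive entries of $\Delta$ sum to two, then $\Delta$ determines $e$ and $e'$. Otherwise $\Delta=\mathbf e_c-\mathbf e_{c'}$ with $c\ne c'$, and the low pairs are $\{b,c\}$ and $\{b,c'\}$. Two different choices $b_1,b_2$ of $b$ would give $\{b_1+c,b_2+c\}=\{a,p-a\}$, so $b_1+b_2+2c=p$. Likewise $b_1+b_2+2c'=p$, a contradiction.

Thus at most $f$ elements of each $G_a$ take part in a tie. An untied element belongs to every maximum-weight basis if the heavier elements do not span it, and to none if they do. Hence \emph{every} maximum-weight basis of $\mathcal M$ has at most $\kappa_a+\eta+f$ elements in $G_a$.

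\emph{Step 4: the greedy basis.} Set $v_a=\Lambda+\pi_a$ for $a\in W$, with $\Lambda$ large. Perturb $v$ slightly to make all weights on $F$ distinct, preserving strict inequalities. The greedy scan meets $X$ first, then $G_W$, then $F\setminus\Gamma$. It selects a basis of $X$, then a maximum-weight basis of $\mathcal M$, and nothing else. On level $a$ it takes at most $2f+\kappa_a+\eta+f=\kappa_a+7f+2$ triples.
\end{proof}

\subsection{The rank of the mixed bispectrum}

We can now show that a surplus of $O(m)$ triples guarantees maximal rank.

\begin{proposition}[Maximal rank]\label{prop:rank}
Let $k\ge0$, $\cH_{m-1}\subseteq F\subseteq\cH_m$ and $|F_m|\ge2k$. Then $r_k(F)=k\rho(m)$ in each of the following cases:
\begin{enumerate}
\item[\rm(A)] $\cH=\cO$ and $|F|\ge(2k+66)m$;
\item[\rm(B)] $\cH=\cE$, $g(m-1)\ge k$ and $|F|+10q\ge(2k+83)m$.
\end{enumerate}
\end{proposition}

\begin{proof}
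We prove (A) and then (B), by the same induction on $m$. There is nothing to prove for $k=0$, so let $k\ge1$. Write the size hypothesis as
\[
|F|+\beta\ge\tau m,\qquad(\tau,\beta)=(2k+66,0)\ \text{ or }\ (2k+83,10q).
\]
In (A), the bound $|F|\le m^2/4$ gives $m\ge8k+264$. In (B), $g(m-1)\ge1$ gives $q<3m/2$. Hence $m^2/3\ge|F|\ge(2k+68)m$ and $m\ge6k+204$. In both cases $m\ge210$ and $k\le m/6$. In particular, the statement for $k\ge1$ is vacuous for small $m$, and level $m-1$ has at least $2k$ non-wrapping triples.

\emph{Step 1: few wrapping triples.} In case (B), put $t=3m-2q$. If $t^2\le16m$, then $g(m)\le3m/2$, and
\[
|\cO_{m-1}|\ge|F|-g(m)-m/2\ge(2k+66)m .
\]
Case (A) gives $r_k(\cO_{m-1})=k(2m-3)$. Then (R3) gives $r_k(\cE_{m-1})=2k(m-1)$, and (R2) finishes the proof.

So in (B) we may assume $t^2>16m$, and thus $t\ge58$. Then
\[
g(m-9)\ge\frac{(t-27)^2}{12}-\frac13\ge\frac{t^2}{48}-\frac13\ge k .
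\]
The reductions below lower $m$ by at most $8$, so they preserve the hypothesis on $g$.

\emph{Step 2: removing a level.} If $|\cH_{m-1}|+\beta\ge\tau(m-1)$, apply the induction hypothesis to $\cH_{m-1}$ and then use (R2). We may therefore assume that
\begin{equation}\label{eq:tight}
\frac{|\cH_{m-1}|+\beta}{m-1}<\tau\le\frac{|\cH_m|+\beta}{m},\qquad |F_m|>\tau .
\end{equation}

\emph{Step 3: capacities.} For $m-8\le a\le m$, define
\[
c_a=|F_a|-\tau+10,\qquad \bar c=|H_m|-\tau+10 .
\]
Then $c_m>0$ and $c_a+|H_a\setminus F_a|\le\bar c$. We claim that $c_a\ge m/4$ for $m-8\le a<m$, and that
\begin{equation}\label{eq:cbar}
\bar c<\begin{cases}m/3&\text{in case (A)},\\ m/2&\text{in case (B) with }5m<2p+24,\\ 2m/3&\text{in case (B)}.\end{cases}
\end{equation}
In (A), \eqref{eq:tight} gives $(m-2)/4<\tau\le m/4$. So $c_a\ge(m-9)/2-m/4+10>m/4$ and $\bar c<m/4+11<m/3$.

In (B), \eqref{eq:tight} and Lemma~\ref{lem:count} give
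\[
m-1-q+\frac{q^2}{3m}+\frac{10q}m<\tau\le m-q+\frac{q^2}{3m}+15 .
\]
The upper bound yields, for $m-8\le a<m$,
\[
c_a\ge m-\frac{q^2}{3m}-22=\frac m4+\frac{t(3m+2q)}{12m}-22\ge\frac m4+\frac{5t}{12}-22>\frac m4 .
\]
The lower bound yields
\[
\bar c<m-\frac{q^2}{3m}-10\Bigl(\frac qm-1\Bigr)\le\frac{2m}3 .
\]
If $5m<2p+24$, then $q\ge\frac54(m-5)$. In that case $q^2/(3m)\ge\frac{25}{48}(m-10)$ and $10(q/m-1)\ge2$. Hence $\bar c<\frac{23}{48}m+4<m/2$. This proves the claim.

\emph{Step 4: removing a signal.} Let $f$ be least such that $c_m+\dots+c_{m-f}\ge2m$. By Step~3, $f\le8$. Since $(f+1)\bar c\ge2m$, the three bounds in~\eqref{eq:cbar} give $f\ge6$, $f\ge4$ and $f\ge3$, respectively. Put $\kappa_a=c_a$ for $a>m-f$, and choose $\kappa_{m-f}\in[1,c_{m-f}]$ so that $\sum_a\kappa_a=2m$. Lemma~\ref{lem:balance} applies; let $\cB$ be the greedy basis it provides.

Each level $a\in[m-f,m]$ retains at least
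\[
|F_a|-c_a-58=\tau-68\ge2(k-1)
\]
triples outside $\cB$. The set $F'=\cH_{m-f}\setminus\cB$ contains $\cH_{m-f-1}$, and
\begin{align*}
|F'|&\ge|F|-\sum_{a>m-f}(\kappa_a+\tau-10)-(\kappa_{m-f}+7f+2)\\
&=|F|-2m-f(\tau-3)-2\ \ge\ |F|-2m-f(\tau-2).
\end{align*}
Thus $|F'|+\beta\ge(\tau-2)(m-f)$. So $F'$ satisfies the hypotheses for $k-1$ signals and top level $m-f$. Apply (R1) once, (R2) $f$ times, and the induction hypothesis:
\[
r_k(F)\ge\rho(m)+2(k-1)f+(k-1)\rho(m-f)=k\rho(m).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We return to real signals and view $Z\in(\C^q)^K$ as a point of $\R^{2qK}$. We use three standard facts~\cite{BCR}. A semialgebraic set with empty interior lies in a proper algebraic subset. Semialgebraic maps do not increase dimension. A semialgebraic family of nonempty sets over an open set has a semialgebraic selection, which is analytic on a dense open subset.

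\paragraph{Regular points.}
Let $1\le K\le q/6-38$. Then
\[
|\cE_{q-3}|+10q\ge q^2/3+7q\ge(q/3+7)(q-3)\ge(2K+83)(q-3).
\]
Also $|L_{q-3}|=q-7\ge2K$ and $g(q-4)\ge(q-12)^2/12-1/3\ge K$. Proposition~\ref{prop:rank}(B) and (R2) give $r_K(\cE_m)=2Km$ for $q-3\le m\le q$.

Let $\Phi_m$ consist of the coordinates of $\Phi$ indexed by $\cE_m$. Call $Z$ \emph{regular} if:
\begin{enumerate}
\item[(G1)] for $q-3\le m\le q$, the map $\Phi_m$, as a function of the frequencies $\le m$, has injective differential at $Z$;
\item[(G2)] the map $z\mapsto(B_e(z))_{e\in L_{q-2}\cup L_{q-1}\cup L_q}$ has injective differential at each $z^s$;
\item[(G3)] the vectors $P(z^1),\dots,P(z^K)$ are linearly independent.
\end{enumerate}
By the rank just computed, Lemma~\ref{lem:band}(iii), and $K\le q$, the irregular points form a proper algebraic subset $\Sigma$. The set $\Phi(\Sigma)$ has dimension less than $2qK$, while $\Phi$ is an immersion off $\Sigma$. Hence $\Phi^{-1}(\Phi(\Sigma))$ has empty interior. So for generic $Z$, every point of the fiber of $\Phi$ through $Z$ is regular.

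\paragraph{An analytic family of competitors.}
The mixtures that have an inequivalent competitor with the same moments form a semialgebraic set. Suppose that part~1 fails, so that this set has interior. Pad competitors with zero components, and allow the weights of both mixtures to be multiplied by a common positive factor. We obtain an open box of parameters $(\alpha,\nu,Z)$ with an analytic map
\[
(\alpha,\nu,Z)\longmapsto(\alpha',\nu',Z')
\]
that preserves~\eqref{eq:data} and always produces an inequivalent mixture. After shrinking the box, $Z$ and $Z'$ are regular throughout. We show that the components of the two mixtures have the same moments individually.

\paragraph{Weights, means and magnitudes.}
Differentiate $\Phi(Z')=\Phi(Z)$ with respect to $\alpha$ and $\nu$. By (G1), $Z'$ depends only on $Z$. Fix $Z$. The identity $\sum_s\alpha'_sP(z'^s)=\sum_s\alpha_sP(z^s)$ holds for an open set of $\alpha$. By (G3), there is an invertible real matrix $N$ with
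\[
P(z^s)=\sum_tN_{ts}P(z'^t),\qquad\alpha'=N\alpha .
\]
Since $\sum_s\nu_sP(z^s)$ is also preserved, $\nu'=N\nu$. Equality of the total weights gives the polynomial identity $\sum_t(N\alpha)_t^3=\sum_s\alpha_s^3$. Taking Hessian determinants,
\[
(\det N)^2\prod_t(N\alpha)_t=\prod_s\alpha_s .
\]
By unique factorization, $N$ has one nonzero entry in each row and column. These entries are real and have cube $1$, so $N$ is a permutation matrix. It is constant on the box by continuity. After relabeling,
\begin{equation}\label{eq:mag}
\alpha'=\alpha,\qquad\nu'=\nu,\qquad P(z'^s)=P(z^s)\quad(1\le s\le K).
\end{equation}

\paragraph{The three highest levels.}
Fix $a\in\{q-2,q-1,q\}$. Let $Z_a=(z^s_a)_s\in\C^K$ vary, with all other coordinates fixed. Since $\Phi_{a-1}(Z')=\Phi_{a-1}(Z)$ stays constant, (G1) shows that the frequencies of $Z'$ below $a$ stay constant too. The equations indexed by $L_a$ thus read
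\[
V'Z'_a=VZ_a
\]
for fixed real-linear maps $V$ and $V'$. The map $V'$ is injective, by (G1) with $m=a$. Hence $Z_a'=QZ_a$ for a real-linear map $Q$ with $V'Q=V$.

By~\eqref{eq:mag}, the quadratic forms $|(QZ_a)_s|^2$ and $|z_a^s|^2$ agree on an open set, hence everywhere. So $(QZ_a)_s$ vanishes whenever $z^s_a=0$, which means that $Q$ acts on each component separately. Apply $V'Q=V$ to the vector whose $s$th entry is $z^s_a$ and whose other entries are zero. This gives, throughout the box,
\begin{equation}\label{eq:top}
B_e(z'^s)=B_e(z^s)\qquad(e\in L_{q-2}\cup L_{q-1}\cup L_q,\ 1\le s\le K).
\end{equation}

\paragraph{All levels.}
Replace a single component $z^s$ by $\lambda z^s$, with $\lambda$ real and close to $1$. The map in (G2) is homogeneous and locally injective at each component of $Z'$. By~\eqref{eq:top}, $z'^s$ therefore becomes $\lambda z'^s$, and the other components of $Z'$ do not move. The identity $\Phi(Z')=\Phi(Z)$ now says that $\lambda^3(B(z'^s)-B(z^s))$ is independent of $\lambda$. Hence $B(z'^s)=B(z^s)$.

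Together with~\eqref{eq:mag} and Lemma~\ref{lem:moments}, this shows that $w'_s=w_s$ and that $\theta'_s$ and $\theta_s$ have the same first three moments. Choose a point of the box at which every $\theta_s$ avoids the exceptional null set of the single-signal theorem~\cite[Theorem~3.1]{BKBE}. There $\theta_s'\in D_{2p}\cdot\theta_s$ for all $s$, so the mixtures are equivalent. This contradiction proves part~1.

\paragraph{The converse.}
The total weight is fixed. By Lemmas~\ref{lem:count} and~\ref{lem:moments}, the moments are therefore functions of at most
\[
3+2q+\frac{q^2+q+2}3=\frac{q^2+7q+11}3
\]
real polynomials in the parameters. If $K>q/6+1$, then $K\ge(q+7)/6$. The space of $K$-mixtures then has dimension
\[
K(2q+2)-1\ge\frac{q^2+8q+4}3,
\]
which is larger when $q\ge8$. Near a generic mixture the moment map has constant rank, so its fiber contains a curve. Equivalence classes are finite, and part~2 follows.\qed

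\section{Finite-sample recovery}\label{sec:finite}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Write $T=(T^{(1)},T^{(2)},T^{(3)})$. At a regular point, a tangent vector annihilated by the differential of~\eqref{eq:data} has $\dot Z=0$ by (G1), and then $\dot\alpha=\dot\nu=0$ by (G3). So $T$ is an immersion at $\Theta^\star$ and at its finitely many equivalents. By Theorem~\ref{thm:main}, no other point of $\mathcal C$ has the same moments. Compactness gives
\[
\operatorname{dist}(\Theta,\Theta^\star)\le C_1\|T(\Theta)-T(\Theta^\star)\|\qquad(\Theta\in\mathcal C).
\]
Let $\widetilde T$ be the Gaussian-debiased empirical moments of~\cite[Section~4.1]{BKBE}. Conditioning on the labels shows that they are unbiased for $T(\Theta^\star)$. Each entry is an average of $n$ independent terms of variance $O(\sigma^6)$. A minimizer $\widehat\Theta$ of $\|T(\Theta)-\widetilde T\|$ over $\mathcal C$ satisfies $\|T(\widehat\Theta)-T(\Theta^\star)\|\le2\|\widetilde T-T(\Theta^\star)\|$. Squaring and taking expectations completes the proof.
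\end{proof}

The exponent six is already necessary for one signal~\cite[Corollary~1.2]{BKBE}.

\section{Discussion and outlook}\label{sec:disc}

\subsection{The continuous model}

In the bandlimited $\mathrm{SO}(2)$ model of~\cite[Section~5.1]{BKBE}, only non-wrapping triples occur. For bandwidth $m$, Proposition~\ref{prop:rank}(A) gives $r_K(\cO_m)=K(2m-1)$ whenever $K\le m/8-34$. In this range, the mixed cosine bispectrum determines generic $z^1,\dots,z^K$ locally, up to a rotation of each component. The constant $1/8$ is optimal, since $|\cO_m|\le m^2/4$. The wrapping triples of the discrete model are what raise $q/8$ to $q/6$.

\subsection{Future work}

Theorem~\ref{thm:main} leaves at most $39$ values of $K$ undecided for each $p\ge17$. We have not optimized this constant, and the exact threshold remains open. Our genericity condition, unlike that of~\cite{BKBE}, is not explicit, and the proof gives no efficient algorithm. Experiments on cyclic mixtures suggest that local optimization succeeds only up to about $\sqrt p$ components~\cite{BBLS}. It would be interesting to know how many projected signals can be separated in polynomial time.

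\end{document}
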